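# Pricing Small Elastic Cloud Jobs with Arbitrary Values and Durations: A Tight Θ(log m) Ratio for Fixed Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online allocation of $m$ reusable resources to preemptible jobs. Each job has a window at least $1+\varepsilon$ times its length, and the provider must guarantee completion before starting it. The competitive ratios of utilization-based posted prices grow with the spread of the users' values. We show that this dependence can be removed if the provider collects bids and may spend part of a job's slack before answering.

For jobs that demand at most a small constant times $\varepsilon/\log^2(2m/\varepsilon)$ of any resource, we give a deterministic mechanism, truthful in values, with competitive ratio $O(\log m+\varepsilon^{-1}\log^2(2/\varepsilon))$ in social welfare. Values, durations, total demand and the time horizon are unrestricted. Every committed algorithm, even a randomized one, has ratio $\Omega(\log m+\varepsilon^{-1}\log(2/\varepsilon))$. The optimal ratio is therefore $\Theta(\log m)$ for every fixed slack $\varepsilon\in(0,1]$. When answers are due on arrival, value densities vary by a factor $\gamma$, and demands are sufficiently small, we show that the optimal ratio is $(1+o(1))\ln(m\gamma/\varepsilon)$ and is attained by posted prices.

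## 1 Introduction

A cloud provider sells bundles of processors, memory and bandwidth for limited periods. It must promise service to current users without knowing who will arrive next. The standard approach is to raise the price of each resource exponentially with its utilization. For small jobs this gives competitive ratio $O(\log(m\gamma\Delta))$, where $m$ is the number of resources, $\gamma$ the spread of value per unit of resource and time, and $\Delta$ the spread of durations [2, 3, 5]. The number $m$ is a property of the system. The other two parameters are set by the users, and can be both enormous and unknown.

Zhang, Li and Wu [1] observed that *elasticity* helps. If a job may run in any part of a window $1+\varepsilon$ times its length, their bound no longer depends on $\Delta$. For unrestricted total demand, that bound is at least of order $(1+\log\gamma)/\varepsilon$. It also assumes that the mechanism ends with balanced utilization across resource types. Without this assumption, their multi-resource ratio is at least linear in $m$.

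This paper determines how much elasticity can achieve. It can remove both $\Delta$ and $\gamma$, while a logarithmic dependence on $m$ is unavoidable. Our contributions, all for small preemptible jobs, are as follows.

First, we consider answers given on arrival, as in [1]. With no balance assumption, exponential posted prices achieve ratio $(1+o(1))\ln(m\gamma/\varepsilon)$ as $m\gamma/\varepsilon\to\infty$. No randomized algorithm does better than $\ln(m\gamma/\varepsilon)$ (Theorems 3.4 and 3.5).

Second, and this is our main result, we allow the provider to collect bids and answer within the first $\varepsilon/4$ fraction of a job's window. We obtain a deterministic mechanism with ratio
$$O\big(\log m+\varepsilon^{-1}\log^2(2/\varepsilon)\big)$$
for arbitrary values and durations (Theorem 4.8). It completes every job that it starts. A job may offer alternative bundles, so the result also covers placement on heterogeneous servers and routing of bulk transfers in any network with $m$ links.

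Third, we show that this ratio is optimal up to a constant factor for fixed $\varepsilon$, and up to a factor $O(\log(2/\varepsilon))$ in general (Theorem 4.9).

As in [1], only values are private. We place no limit on computation, and one step of the main mechanism solves a knapsack problem exactly.

We review related work in Sec. 2. Sec. 3 treats bounded values, Sec. 4 treats arbitrary values, and Sec. 5 concludes.

## 2 Related Work

Exponential prices for admission control go back to Awerbuch, Azar and Plotkin [2], and were developed in the primal-dual framework by Buchbinder and Naor [3]. Zhou, Chakrabarty and Lukose [4] obtain the optimal ratio $1+\ln\gamma$ for one knapsack. For reusable resources without slack, Sun et al. [5] obtain the optimal order $\log(\gamma\Delta)$, and Ekbatani et al. [6] obtain the optimal leading constant. All these guarantees depend on the range of values.

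Guarantees for arbitrary values are known in machine scheduling. Lucier et al. [7] show that slack gives a constant ratio if started jobs may be abandoned, and that commitment on arrival is impossible. The closest work to ours is that of Azar et al. [8]. They give truthful committed mechanisms for identical servers when the slack is large; already for one server, windows must exceed four times the job length. Their truthfulness covers more parameters than ours, but they have one resource type. For small slack and jobs that fill a whole machine, deterministic committed algorithms have unbounded ratio [8, 9], so our main theorem needs some restriction on demands.

Committed scheduling with small slack has been studied for unit values [9, 10] and for values equal to lengths [11]. Zheng and Shroff [12] allow several resource types, but give credit for partially executed jobs. Collapsing $m$ resources into one loses a factor $m$. We know of no earlier guarantee for committed scheduling that is sublinear in $m$ and independent of values and durations.

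We borrow several ideas. Geometric classes of value density, and the use of a simulation early in the window to decide on commitment, come from [8]. The proof of Theorem 3.5 combines the constructions of [4] and [11]. Claim 3.1 and Lemma 4.2 adapt the maximal inequality and the John–Nirenberg estimate of real analysis [13]. Claim 3.2 is randomized rounding [14], and payments are critical values [15].

## 3 Pricing Elastic Jobs: the Basic Case

### 3.1 The Resource Allocation Problem

There are $m$ resources, each of capacity 1, and finitely many users. On arrival, user $i$ presents the data below.

| Notation | Definition |
|---|---|
| $a_i,\ \ell_i$ | arrival time and job length |
| $W_i=[a_i,a_i+w_i)$ | execution window |
| menu of $i$ | finite set of nonzero, nonnegative demand vectors |
| $d_i$ | smallest sum of entries of a vector in the menu |
| $v_i>0$ | private value of completing the job |
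| $u_i=v_i/(d_i\ell_i)$ | value density |

To serve user $i$, the provider chooses one vector $(d_{i,r})_r$ from the menu and a speed $x_i:W_i\to[0,1]$, subject to
$$\int_{W_i}x_i\ge\ell_i,\qquad \sum_i d_{i,r}x_i(t)\le1\quad\text{for all }r,t.$$
Fractional speeds are a convenience, and Theorem 4.8 also covers on/off execution.

A set $\mathcal O$ of users is *feasible* if all of them can be served together. For such a set, $d_{i,r}$ and $x_i$ refer to a fixed schedule with $\int x_i=\ell_i$, and $v(\mathcal O)$ is the total value. We write $|\cdot|$ for Lebesgue measure. Clearly
$$\sum_{i\in\mathcal O}d_{i,r}\ell_i\le\Big|\bigcup_{i\in\mathcal O}W_i\Big|\quad\text{for every }r.\tag{1}$$

An online algorithm is *committed* if it accepts a job before running it and completes every accepted job. Let $V_{ol}$ be the value it accepts, and $V_{opt}$ the largest value of a feasible set. Its competitive ratio is the supremum of $V_{opt}/\mathbb E[V_{ol}]$ over all inputs. The provider knows $m$ and the following parameter $\varepsilon\in(0,1]$.

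**Assumption 1.** Every user has $w_i\ge(1+\varepsilon)\ell_i$. In particular, $w_i-\ell_i\ge\varepsilon w_i/2$.

This assumption is in force throughout. We use two standard facts, proved in the appendix.

**Claim 3.1.** *A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence, if $f\ge0$ has average at least $z$ on each interval of the family, the union has measure at most $2\int f/z$.*

**Claim 3.2.** *Suppose vectors in $[0,C/(4\ln 3m)]^m$ are selected independently, and the expected sum is at most $C/4$ in each coordinate. Conditional on any given vector being selected, with probability at least $1/2$ the sum is at most $C$ in all coordinates.*

### 3.2 Pricing Function Design

We define a procedure $\mathrm{Post}(p,\gamma,c)$ with a price scale $p$, a range $\gamma\ge1$ and a capacity $c\le1$. Put
$$L=20+\ln\frac{m\gamma}{\varepsilon},\qquad A=L+4\ln L\le2L,\qquad \eta=\frac{\varepsilon}{L^2},\qquad P(\rho)=\frac pL\,e^{A\rho/c}.$$
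The procedure requires all demand entries to be at most $c/(AL)$.

Let $\rho_r(t)$ be the amount of resource $r$ reserved so far for time $t$. A time is *closed* if $\rho_r(t)>c-c/(AL)$ for some $r$. For use in Sec. 4, we also allow finitely many intervals to be *withheld* from a user.

An arriving user is quoted the minimum of
$$\int_S\sum_r d_{i,r}P(\rho_r(t))\,dt$$
over its menu and over sets $S\subseteq W_i$ of measure $(1+\eta)\ell_i$ that avoid closed and withheld times. The quote is infinite if no such set exists. The user accepts if $v_i$ is at least the quote, and the minimizing vector is then reserved on the minimizing set $S_i$.

Reservations never exceed $c$. Prices are step functions of time, so $S_i$ can be taken to be a finite union of intervals. Moreover, no fractional speed function with the same integral on the allowed times is cheaper.

**Lemma 3.3.** *Let $V$ be the value accepted by $\mathrm{Post}(p,\gamma,c)$, and let $Z_0$ contain all withheld times. Every feasible set $\mathcal O$ of quoted users with $u_i\le\gamma p$ satisfies*
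$$v(\mathcal O)\le\frac{L+O(\log L)}{c}\,V+\frac{3p}{L}\sum_{i\in\mathcal O}\sum_r d_{i,r}\ell_i+\frac{2\gamma pm}{\eta}|Z_0|.$$

*Proof.* Scale values so that $p=1$. Let $y_r(t)=P(\rho_r(t))-P(0)$ at the end of the input, and let $Y=\sum_r\int y_r$. Since $e^z-1\le(1+1/L)z$ for $0\le z\le1/L$, each acceptance raises $Y$ by at most $(1+1/L)A/c$ times the quote. Thus
$$Y\le(1+1/L)AV/c.\tag{2}$$

At a closed time, some $y_r$ is at least $(e^{A-1/L}-1)/L\ge2m\gamma L/\eta$. So the union $Z$ of $Z_0$ and the finally closed times satisfies
$$2m\gamma|Z|/\eta\le Y/L+2m\gamma|Z_0|/\eta.\tag{3}$$

Call $i\in\mathcal O$ *blocked* if $\int_Zx_i>\eta\ell_i$ or $|Z\cap W_i|>\varepsilon w_i/4$. For each $r$, users of the first kind have $\sum d_{i,r}\ell_i\le|Z|/\eta$, by the capacity constraint. Users of the second kind have $\sum d_{i,r}\ell_i\le8|Z|/\varepsilon\le|Z|/\eta$, by (1) and Claim 3.1. The blocked users therefore have total value at most the left side of (3).

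Now let $i\in\mathcal O$ be an unblocked user who refused its quote. We have $\int_{W_i\setminus Z}x_i\ge(1-\eta)\ell_i$ and $\int_{W_i\setminus Z}(1-x_i)\ge\varepsilon w_i/4$. Hence, for some $0\le\tau\le8\ell_i/(L^2w_i)$, the speed $x_i+\tau(1-x_i)$ has integral $(1+\eta)\ell_i$ over $W_i\setminus Z$. These times were allowed when $i$ arrived, and prices only rise. Writing $\bar y_{i,r}$ for the average of $y_r$ over $W_i$, we obtain
$$v_i\le\sum_r d_{i,r}\Big(\frac{2\ell_i}{L}+\int x_iy_r+\frac{8}{L^2}\,\ell_i\,\bar y_{i,r}\Big).$$

Summed over users, the middle terms contribute at most $Y$. For the last terms, (1) and Claim 3.1 show that users with $\bar y_{i,r}>z$ have $\sum d_{i,r}\ell_i\le2\int y_r/z$. Since $y_r\le e^A$, integrating over $z\in[1,e^A]$ gives
$$\sum_i d_{i,r}\ell_i\,\bar y_{i,r}\le\sum_i d_{i,r}\ell_i+2A\int y_r.$$
The unblocked users who refused thus have value at most $(3/L)\sum_{i,r}d_{i,r}\ell_i+(1+32/L)Y$. Add the blocked users and the users who accepted, and apply (2). ∎

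**Theorem 3.4.** *Suppose $p\le v_i/(\ell_i\sum_r d_{i,r})\le\gamma p$ for every menu vector, with $p$ and $\gamma$ known, and all demand entries are at most $1/(2L^2)$. Then $\mathrm{Post}(p,\gamma,1)$ has competitive ratio at most $L+O(\log L)$.*

*Proof.* Withhold nothing, and apply Lemma 3.3 to an optimal set. The middle term is at most $3V_{opt}/L$. ∎

We next show that the leading term cannot be improved.

**Theorem 3.5.** *Under the same bounds on values, every randomized algorithm that commits on arrival has ratio at least $\ln(m\gamma/\varepsilon)$, however small the permitted demands are.*

*Proof.* Let $p=1$ and $\lambda=1+\varepsilon$, and let $\sigma>0$ be small. Groups $0,1,2,\dots$ arrive in order at time 0, and the input may stop after any group. Group $n$ has $\lfloor\lambda/\sigma\rfloor$ identical users with length $\ell_n$, window length $\lambda\ell_n$, demand $\sigma$ for resource 1, and value $\sigma g_n$.

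Start with length 1, density 1 and no other demand, so that $g_0=1$. In small steps, raise the other demands to $\sigma$, then the density to $\gamma$, and then the length to $\lambda/\varepsilon$. Each group is feasible alone, at speed $1/\lambda$.

Let $z_n$ be $\sigma$ times the expected number of users accepted from group $n$. A ratio $\alpha$ requires $\sum_{j\le n}g_jz_j\ge(\lambda-\sigma)g_n/\alpha$ for all $n$. A job of group $n$ must do work at least $\omega_n=\lambda-\varepsilon\ell_n\ge0$ before time $\lambda$. Since $\omega_n/g_n$ is nonincreasing, summation by parts gives
$$\lambda\ge\sum_n\omega_nz_n\ge\frac{\lambda-\sigma}{\alpha}\sum_n\omega_n\frac{g_n-g_{n-1}}{g_n},\qquad g_{-1}=0.$$
Letting $\sigma$ and the steps tend to zero, we obtain
$$\alpha\ge1+\ln(m\gamma)+\int_1^{\lambda/\varepsilon}\frac{\lambda-\varepsilon\ell}{\ell}\,d\ell=\ln(m\gamma)+\lambda\ln\frac\lambda\varepsilon.\qquad∎$$

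## 4 Pricing Jobs with Arbitrary Values

We now drop all bounds on values. By Theorem 3.5, some answers must be delayed.

**Assumption 2.** Every demand entry is at most $c_0\varepsilon/\ln^2(2m/\varepsilon)$, where $c_0>0$ is a sufficiently small absolute constant.

The mechanism has three parts, each using at most $1/24$ of every resource.

1. A *job auction* treats all resources as one. It can lose a factor $m$, but its losing bids give a price index $\theta(t)$ that locates the relevant values up to a factor polynomial in $m/\varepsilon$.
2. *Posted prices* scaled to this index serve jobs that arrive after the index has been steady for a long time, relative to their windows. A polynomial error in the scale costs only a logarithm.
3. A *batch auction* serves jobs that arrive soon after the index has risen. It optimizes each duration scale separately, and we show that only a few scales matter at any one time.

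### 4.1 An Auction on Dyadic Intervals

Both auctions use the same rule. An *item* $e$ has a dyadic interval $I_e$, of the form $[j2^n,(j+1)2^n)$ with $j,n\in\mathbb Z$, a size $s_e\in(0,1]$ and a bid $b_e>0$. It is known when $I_e$ begins. Its *rank* is $\lfloor\log_4b_e\rfloor$. Priority goes to higher rank, then to the longer interval, and then follows a fixed order.

Let $\mathrm{load}_e(t)$ be the total size of the items of higher priority than $e$ whose intervals contain $t$. Item $e$ *wins* if
$$F_e=\{t\in I_e:\mathrm{load}_e(t)<1\}$$
has measure at least $|I_e|/2$. The outcome is known when $I_e$ ends, and a winner still wins if its bid is raised.

Let $B$ be the sum of $b_es_e|I_e|$ over the winners. Let $\psi(t)$ be the highest bid of a loser whose interval contains $t$, or 0 if there is none.

**Lemma 4.1.** *(a) Every family of winners satisfies $\sum s_e|I_e|\le4|\bigcup I_e|$. (b) $\int\psi\le43B$.*

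*Proof.* (a) At any time $t$, the items with $t\in F_e$ have total size less than 2, as one sees from the one of lowest priority. Integrate over $t$, and use $|I_e|\le2|F_e|$.

(b) Let $T_k$ be the set of times covered by items of rank at least $k$ with total size at least $1/2$. Let $T_k^*$ be the union of the dyadic intervals that are more than half covered by $T_k$. The maximal such intervals are disjoint, so $|T_k^*|\le2|T_k|$. A loser of rank $k$ has $I_e\subseteq T_k^*$. Therefore $\int\psi\le8\sum_k4^k|T_k|$, and this sum is finite.

Fix $t\in T_k\setminus T_{k+1}^*$. The items with $t\in I_e$ and $\mathrm{load}_e(t)<1/2$ have rank at least $k$ and total size at least $1/2$. We claim that they all win.

Let $e$ be one of them, and let $t'\in I_e\setminus F_e$. Items whose intervals contain $I_e$ contribute less than $1/2$ to $\mathrm{load}_e(t')\ge1$. The other contributors have shorter intervals, and hence strictly higher rank. So $t'\in T_{k+1}$. If $e$ lost, we would have $t\in I_e\subseteq T_{k+1}^*$, a contradiction.

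It follows that
$$|T_k|\le2|T_{k+1}|+2\sum_{\text{winners of rank}\ \ge k}s_e|I_e|.$$
Multiplying by $4^k$ and summing over $k$ gives $\sum_k4^k|T_k|\le16B/3$. ∎

We next schedule the winners. Put $D=64/\varepsilon$ and $Q=8D\ln(5D)$. Let $\hat I$ be the half-open interval with the same center as $I$ and length $D|I|$. A winner is *present* from the end of $I_e$ to the end of $\hat I_e$. While present, it is *served* whenever the present winners $f$ with $|I_f|\le|I_e|$ have total size at most $Q$. The served items thus always have total size at most $Q$.

**Lemma 4.2.** *Each winner $e$ is present but unserved for less than $|I_e|$ units of time.*

*Proof.* Otherwise take a set $X$ of such times with $|X|=h=|I_e|$. For $0<z<1$, let $\mathcal F_z$ be the set of winners $f$ with $|I_f|\le h$ and $|X\cap\hat I_f|>z|\hat I_f|$. The union of their intervals $\hat I_f$ has measure at most $2h/z$ by Claim 3.1. It also has measure at most $3Dh$, since they all meet $\hat I_e$. By Lemma 4.1(a),
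$$Qh<\sum_{\text{winners},\ |I_f|\le h}s_f|X\cap\hat I_f|=D\int_0^1\sum_{f\in\mathcal F_z}s_f|I_f|\,dz\le4D\int_0^1\min\Big\{3Dh,\frac{2h}z\Big\}dz.$$
The right side is $8Dh(1+\ln(3D/2))<Qh$, a contradiction. ∎

### 4.2 Auctions for Jobs and for Batches

Let $h_i$ be the power of two with $\varepsilon w_i/32<h_i\le\varepsilon w_i/16$. Let $I_i$ be the first dyadic interval of length $h_i$ that begins strictly after $a_i$, and let $J_i=I_i+2h_i$. Both intervals end by time $a_i+4h_i\le a_i+\varepsilon w_i/4$. Both $\hat I_i$ and $\hat J_i$ contain $W_i$. Put
$$\bar x_i=\min\{1,2\ell_i/w_i\},\qquad\kappa=1/(24Q).$$
By Assumption 2, all demand entries are at most $\kappa/(4\ln3m)$.

**Job auction.** User $i$ is an item with interval $I_i$, size $s_i=\min\{1,d_i\bar x_i/\kappa\}$ and bid $u_i$. A winner is accepted with a menu vector of sum $d_i$.

**Batch auction.** The *batch* of a dyadic interval $J$ consists of the users with $J_i=J$. Choose a subset of the batch, with menu vectors, of maximum value subject to $\sum d_{i,r}\bar x_i\le\kappa$ for all $r$. Break ties in a fixed order, and call the value $\mathrm{val}(J)$. In a separate auction, each nonempty batch is an item with interval $J$, size 1 and bid $\mathrm{val}(J)/|J|$. If it wins, the chosen subset is accepted.

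In both auctions, an accepted job runs at speed $\bar x_i$ at those times in $W_i$ when its item is served. An item of size $s$ uses at most $\kappa s$ of any resource, so each auction uses at most $\kappa Q=1/24$. By Lemma 4.2, the job runs for at least $w_i-5h_i\ge\max\{\ell_i,w_i/2\}$ units of time, and so it completes.

Let $V_1$ and $V_2$ be the values accepted by the job auction and the batch auction.

**Definition 4.3.** The *index* $\theta(t)$ is the largest density $u_i$ of a loser of the job auction such that $t\in\hat I_i$ and $I_i$ has ended by time $t$. It is 0 if there is no such loser.

The provider knows $\theta(t)$ at time $t$.

**Lemma 4.4.** *(a) $\int\theta=O(Q)V_1$. (b) A feasible subset of the batch of $J$ has value at most $40\,\mathrm{val}(J)/\kappa$.*

*Proof.* (a) By passing to maximal intervals, any finite dyadic family satisfies $|\bigcup\hat I|\le D|\bigcup I|$. Applying this to each level set gives $\int\theta\le D\int\psi\le43DB$. Also
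$$v_i\ge u_id_i\bar x_iw_i/2\ge(8\kappa/\varepsilon)\,u_is_ih_i,$$
so $B\le\varepsilon V_1/(8\kappa)$. Hence $\int\theta\le344V_1/\kappa$.

(b) The windows in the batch lie in an interval of length $33|J|/\varepsilon$, and each has length at least $16|J|/\varepsilon$. By (1), the subset has $\sum d_{i,r}\bar x_i<5$ for every $r$. Select each member independently with probability $\kappa/20$, and discard the whole selection if it exceeds $\kappa$ on some resource. By Claim 3.2, each member is kept with probability at least $\kappa/40$. ∎

### 4.3 Posted Prices that Follow the Index

Let $N=(2m/\varepsilon)^4$ and $c=1/864$. For each integer $k$, *band* $k$ is a separate copy of $\mathrm{Post}(N^k/m,\ mN,\ c)$. All bands have the same $L=O(\log(2m/\varepsilon))$ and $\eta=\varepsilon/L^2$, and Assumption 2 meets their requirement on demands. Put $K=1+128/\eta$. Since $L^2=O(m/\varepsilon)$,
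$$m/\eta\le mK/\varepsilon=O(N).\tag{4}$$

Let $U_k=\{t:\theta(t)\ge N^k\}$, a finite union of half-open intervals. Obtain $E_k$ from $U_k$ by extending each component to the right by $1/K$ times its length. Membership of $t$ in $E_k$ is known at time $t$. We have $E_{k+1}\subseteq E_k$ and $|E_k|\le2|U_k|$, so
$$\sum_kN^k|E_k|\le3\int\theta.\tag{5}$$

**Eligibility.** Let $\Lambda_i=[a_i-Kw_i,a_i)$ and $H_i=\Lambda_i\cup W_i$. On arrival, user $i$ receives a quote from band $k$ if
$$\Lambda_i\subseteq U_k\quad\text{and}\quad|\Lambda_i\cap E_{k+2}|\le w_i.$$
This holds for at most one even and one odd $k$. It implies
$$H_i\subseteq E_k,\qquad|H_i\cap E_{k+2}|\le2w_i.\tag{6}$$

Arbitrarily many bands may hold reservations for the same time, so some must occasionally be suspended. The next three rules let a band prepare for this by working ahead.

**Withholding.** A component of $E_{k+2}$ is an *interruption* of band $k$. If it begins at $t_0$, its *shells* are $C_n=[t_0+2^n,t_0+2^{n+1})$ for $n\in\mathbb Z$. If a user arrives during the interruption, in shell $C_n$, then band $k$ withholds $C_n\cup C_{n+1}$ from that user. The times withheld by band $k$ have total measure at most $4|E_{k+2}|$.

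**Working ahead.** For an accepted user $i$ and $t\in W_i$, band $k$ requests the speed
$$\begin{cases}1&\text{if }t\in S_i,\\ \min\{1,\ 4|S_i\cap C_{n+1}|/2^n\}&\text{if }t\notin S_i\text{ lies in an interruption, in its shell }C_n,\\0&\text{otherwise.}\end{cases}$$
Since $\sum_id_{i,r}|S_i\cap C_{n+1}|\le c\,2^{n+1}$, a band requests at most $9c$ of any resource.

**Suspension.** A band is *busy* at time $t$ if $t$ lies in the window of a user it has accepted. Grant the requests of the two highest busy even bands and the two highest busy odd bands. All other busy bands are *suspended*. The total usage is at most $36c=1/24$.

**Lemma 4.5.** *Band $k$ is suspended only during its interruptions. In the first $x$ units of time of an interruption, it is suspended for at most $\eta x/16$ units.*

*Proof.* Consider only bands with the parity of $k$. If band $k$ is suspended at $t$, then two bands $k''>k'>k$ are busy. By (6), $t\in E_{k''}\subseteq E_{k'+2}\subseteq E_{k+2}$. This proves the first statement.

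Let an interruption begin at $t_0$, and let $R$ be its intersection with $[t_0,t_0+x)$. For $k'>k$, let $X_{k'}$ be the union of the intervals $H_j$ over users $j$ accepted by band $k'$ whose windows meet $R$. By the previous paragraph, each suspended time in $R$ lies in $X_{k'}\cap E_{k'+2}$ for some $k'$.

Each such $H_j$ is an interval inside $E_{k'}\subseteq E_{k+2}$, so it lies within the interruption. Hence $Kw_j\le x$, and $X_{k'}\subseteq[t_0,t_0+2x)$.

The sets $G_{k'}=E_{k'}\setminus E_{k'+2}$ are disjoint. By (6), $|H_j\cap G_{k'}|\ge(K-1)w_j$, and so $|H_j\cap E_{k'+2}|\le\frac2{K-1}|H_j\cap G_{k'}|$. Summing over a subfamily given by Claim 3.1, we get
$$|X_{k'}\cap E_{k'+2}|\le\frac4{K-1}|X_{k'}\cap G_{k'}|.$$
The sum over $k'$ is at most $8x/(K-1)=\eta x/16$. ∎

**Lemma 4.6.** *Every job accepted by a band completes.*

*Proof.* Fix the user $i$, an interruption of its band, and an integer $n$. Let $q$ be the measure of the times in $S_i\cap C_{n+1}$, within this interruption, at which the band is suspended. Apply Lemma 4.5 with $x=2^{n+2}$. Within the interruption, the suspension in $C_n\cup C_{n+1}$ lasts at most $\eta2^n/4$. Therefore
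$$q\le\min\{|S_i\cap C_{n+1}|,\ \eta2^n/4\}.$$

Suppose $q>0$. Then $C_n$ lies inside the interruption. The user arrived before $C_n$ began, since otherwise $C_{n+1}$ would have been withheld. So $C_n\subseteq W_i$.

*Case 1:* $|S_i\cap C_n|<2^n/2$. At least $2^n/4$ units of $C_n$ are unsuspended and outside $S_i$. The work done ahead at these times is at least $\min\{2^n/4,|S_i\cap C_{n+1}|\}\ge q$, which makes up the loss.

*Case 2:* $|S_i\cap C_n|\ge2^n/2$. Then $q\le(\eta/2)|S_i\cap C_n|$.

The shells $C_n$ that arise are pairwise disjoint, because each lies inside its own interruption. The total work is therefore at least $(1-\eta/2)|S_i|=(1-\eta/2)(1+\eta)\ell_i\ge\ell_i$. ∎

### 4.4 The Combined Mechanism

Run the two auctions and the bands on the same input. Accept a user if any of them does. Each proceeds as though it served all the users it accepts, but a job is actually run only by the first one to accept it. An accepted user pays the infimum of the values with which it would have been accepted.

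**Lemma 4.7.** $V_{opt}=O\big(L+Q\log(K/\varepsilon)\big)\,V_{ol}$.

*Proof.* Fix an optimal set. Its members who win the job auction have value at most $V_1$. Give each other member the *level* $k$ with $N^k\le u_i<N^{k+1}$. We divide these users into three cases.

*Case 1:* $|H_i\cap E_{k+2}|>h_i/2$. Then $E_{k+2}$ covers at least an $\varepsilon/(64(K+1))$ fraction of $H_i$. By (1), Claim 3.1 and (4), such users of level $k$ have value at most
$$N^{k+1}\cdot m\cdot\frac{128(K+1)}{\varepsilon}|E_{k+2}|=O(N^{k+2}|E_{k+2}|).$$
By (5), the sum over $k$ is $O(\int\theta)$.

*Case 2:* Case 1 fails, and $\Lambda_i\subseteq U_k$. These users received a quote from band $k$, and their windows lie in $E_k$. Let $V^{(k)}$ be the value accepted by that band. By Lemma 3.3 and (1), such users of level $k$ have value at most
$$O(L)V^{(k)}+\frac3LN^k|E_k|+\frac{8mN^{k+1}}\eta|E_{k+2}|.$$
Each user is accepted by at most two bands. By (4) and (5), the sum over $k$ is $O(L)V_{ol}+O(\int\theta)$.

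*Case 3:* Case 1 fails, and $\Lambda_i\not\subseteq U_k$. Since $i$ lost the job auction, $U_k$ contains all times from the end of $I_i$ to the end of $J_i$. For $t\in J_i$, let $x$ be the time elapsed since the start of the component of $U_k$ containing $t$. That component contains the gap between $I_i$ and $J_i$, but not all of $\Lambda_i$. Hence
$$h_i\le x\le Kw_i+4h_i\le36Kh_i/\varepsilon.$$
The number $x$ depends only on $t$ and $k$. So for given $t$ and $k$, there are at most $n_0=1+\log_2(36K/\varepsilon)$ possible intervals $J_i$ containing $t$.

For each interval $J$ whose batch contains a user of Case 3, choose one such user, of level $k$, and put $\Phi_J=J\setminus U_{k+2}$. Since Case 1 fails, $|\Phi_J|\ge|J|/2$. If $t\in\Phi_J$, then $N^k\le\theta(t)<N^{k+2}$, which leaves two choices of $k$. Every time therefore lies in at most $2n_0$ of the sets $\Phi_J$.

Let $\psi$ refer to the batch auction, in which $B=V_2$. The winning batches have $\sum\mathrm{val}(J)=V_2$. A losing batch has $\mathrm{val}(J)\le2\int_{\Phi_J}\psi$. By Lemma 4.1(b), the batches under consideration satisfy
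$$\sum_J\mathrm{val}(J)\le(1+172n_0)V_2.$$
By Lemma 4.4(b), the users of Case 3 have value $O(Qn_0)V_2$.

Add the three cases, and use Lemma 4.4(a) and $V_1,V_2\le V_{ol}$. ∎

**Theorem 4.8.** *Under Assumptions 1 and 2, and for arbitrary values and lengths, the combined mechanism is deterministic, committed, individually rational and truthful in values. User $i$ learns its outcome and payment by time $a_i+\varepsilon w_i/4$. The competitive ratio is*
$$O\big(\log m+\varepsilon^{-1}\log^2(2/\varepsilon)\big).$$
*If arrivals and deadlines are integers, and jobs may be paused within a time slot, only speeds 0 and 1 are needed.*

*Proof.* The mechanism uses at most $1/8$ of any resource. It completes every accepted job by Sec. 4.2 and Lemma 4.6.

*Ratio.* We have $\log(K/\varepsilon)=O(\log(2/\varepsilon)+\log L)$ and $Q\ln L\le Q\ln Q+L$. So Lemma 4.7 gives the ratio $O(L+Q\log(2/\varepsilon))$, which is the stated bound.

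*Incentives.* Fix the other reports, and raise the value of an accepted user $i$.

- If $i$ won the job auction, it still does.
- If $i$ was chosen in a winning batch, all subsets containing $i$ gain equally. The same subset is chosen, and the batch still wins.
- The quotes to $i$ depend only on earlier users and on the index up to time $a_i$. Since $I_i$ begins after $a_i$, they do not depend on $v_i$.

Acceptance is thus monotone in $v_i$. The payment is a threshold independent of $v_i$, with acceptance above it and rejection below it. This makes the mechanism truthful and individually rational. The outcome for every possible report, and hence the threshold, is known when $J_i$ ends.

*On/off execution.* No user arrives inside a slot, so all decisions and speeds in a slot are determined at its start, and can be announced then. Let $z_i$ be the average speed of job $i$ in the slot. Consider the random set that includes each job independently with probability $\min\{1,2z_i\}$. Its expected load on each resource is at most $1/4$. If it violates a capacity, keep only the jobs with $z_i\ge1/2$, whose load is at most $1/4$.

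The resulting set always fits. By Claim 3.2, it contains job $i$ with probability at least $z_i$. Divide the slot among the possible sets in proportion to their probabilities. This schedule is deterministic and gives every job at least its original work. ∎

### 4.5 Optimality

**Theorem 4.9.** *Every randomized committed algorithm has competitive ratio at least*
$$\max\Big\{\frac{\lfloor\log_3m\rfloor}4,\ \frac1{4\varepsilon}\ln\frac1{2\varepsilon}\Big\}.$$
*This holds with public values, one vector per menu, $w_i=(1+\varepsilon)\ell_i$, and arbitrarily small demands.*

*Proof.* Let $\lambda=1+\varepsilon$, and let $1/\sigma$ be a large integer. A *group* consists of $1/\sigma$ identical users. A committed algorithm cannot accept a job after its latest starting time $a_i+w_i-\ell_i$.

*Dependence on $m$.* Identify $3^k$ resources with the leaves of a ternary tree of depth $k=\lfloor\log_3m\rfloor$. Number the children of each node $0,1,2$, and fix a small $\xi>0$. A *call* on a leaf does nothing. A call on an internal node and an interval $[a,a+w)$ does the following, where $\ell=w/\lambda$ and $t^*=a+w-\ell$.

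1. Groups 0 and 1 arrive, with this window, length $\ell$ and value $\sigma\ell$ per user. Each user of group $b$ demands $\sigma$ of every leaf below children $b$ and 2.
2. Child 2 is called on $[a,t^*)$.
3. An independent fair bit $b^*$ is drawn, and child $b^*$ is called on $[t^*+\xi w,a+w)$.

Group $b^*$ is *bad*, and the other group is *good*. The input is one call on the root and $[0,1)$.

Run each good group on $[t^*,a+w)$. During this period, the descendant calls use only leaves below child $b^*$, which the good group avoids. So the good groups are feasible together. The windows of the calls at depth $j$ have total length $(1-\xi)^j$, and hence $V_{opt}\ge k(1-\xi)^k/\lambda$.

A bad group uses every leaf used by its descendant calls. At any time, the bad groups whose windows contain that time therefore share a leaf. By the capacity constraint, the accepted bad users have total value at most 1.

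The algorithm decides on both groups of a call by time $t^*$, before anything depending on $b^*$ has arrived. Half of its expected value therefore comes from bad users, and $\mathbb E[V_{ol}]\le2$. Some outcome of the bits achieves this bound. Letting $\xi\to0$ gives ratio at least $k/(2\lambda)\ge k/4$.

*Dependence on $\varepsilon$.* We may assume $\varepsilon<1/2$, and we use one resource. For $n=0,\dots,n^*$, where $n^*=\lfloor\ln(1/(2\varepsilon))/(2\ln\lambda)\rfloor$, group $n$ has window $[1-\lambda^{-2n},1)$, length $\lambda^{-2n-1}$, demand $\sigma$ per user and total value $M^n$. Each group is feasible alone, and must be decided before the next arrives.

Let $z_n$ be the expected fraction accepted from group $n$. Since the input may stop there, a ratio $\alpha$ requires $z_n\ge1/\alpha-1/(M-1)$. Every accepted job does at least $\varepsilon$ units of work in $[1-2\varepsilon,1)$, so $\sum_nz_n\le2$. Letting $M\to\infty$ gives $\alpha\ge(n^*+1)/2$. The bound follows from $\ln\lambda\le\varepsilon$. ∎

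## 5 Concluding Remarks

For small preemptible jobs with any fixed slack $\varepsilon\in(0,1]$, the optimal competitive ratio of committed allocation of $m\ge2$ resources is $\Theta(\log m)$. It is attained by a deterministic mechanism that is truthful in values and knows nothing about the range of values or durations. If answers are due on arrival, the range of values cannot be ignored, and exponential posted prices are asymptotically optimal.

Our bounds leave a factor $O(\log(2/\varepsilon))$ open when the slack tends to zero. It also remains open whether the $O(\log m)$ guarantee survives when users can misreport their windows and demands.

## Appendix A: Proof of Claim 3.1

Take a minimal subfamily with the same union. Among three intervals with a common point, one is contained in the union of the other two. So no point is covered three times. Summing $|H|\le z^{-1}\int_Hf$ over the intervals $H$ of this subfamily gives the second statement. ∎

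## Appendix B: Proof of Claim 3.2

Let $s=C/(4\ln3m)$, and let $X$ be one coordinate of the sum of the other selected vectors. Since $e^z\le1+2z$ on $[0,1]$, independence gives $\mathbb E[e^{X/s}]\le e^{C/(2s)}$. By Markov's inequality,
$$\Pr[X>3C/4]\le e^{-C/(4s)}=\frac1{3m}.$$
The given vector adds at most $s\le C/4$ to each coordinate. A union bound over the $m$ coordinates completes the proof. ∎
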